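# LOCAL BORWEIN PROPER EFFICIENCY IN THE PRESENCE OF CRITICAL DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiménez and Novo proved a sufficient condition for local Borwein proper efficiency which excludes all nonzero critical directions. For finitely many objectives on a Banach space, under local closedness and Lipschitz assumptions, we give conditions of every order $m$ which allow such directions and under which a local efficient solution is proper. If the closed pointed ordering cone is convex and solid, they are necessary and sufficient for properness under all perturbations that are flat of order $m$ and preserve local efficiency. An explicit second order criterion is derived for programs satisfying the Mangasarian-Fromovitz qualification.

## 1. Introduction

When several criteria are optimised together, efficiency alone is a weak guarantee. Near an efficient decision it may be possible to gain in one criterion at a comparatively negligible cost in the others. The notions of proper efficiency of Kuhn and Tucker [18], Geoffrion [7] and Borwein [3] were designed to exclude this. Borwein's notion involves a tangent cone to the image of the feasible set, which is seldom available, so tests based on the data of the problem are needed.

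Jiménez and Novo [16, Theorem 4.5] gave such a test. Let $E_1$ be finite dimensional, let $D\subset E_2$ be a pointed cone with a compact base, and let $f:E_1\to E_2$ be Hadamard directionally differentiable at $x_0\in S$. They proved that $x_0$ is a local proper Borwein efficient solution of type 2 if

$$\{v\in T(S,x_0): f'(x_0,v)\in -D\}=\{0\}. \tag{1.1}$$

The vectors on the left are the critical directions. Their absence is a strong requirement: for instance, (1.1) never holds for a smooth unconstrained problem with more variables than objectives.

Condition (1.1) expresses strict minimality of order one [15]. Second order conditions for strict minimality appear in [17]. Ginchev, Guerraggio and Rocca [11] showed, for Lipschitz data in finite dimensions, that an isolated minimiser of order $k$ is properly efficient of order $k$; for $k>1$ this is weaker than the usual properness. Huang and Yang [13] characterised Geoffrion properness by the stability and exact penalisation of scalar problems. Benko [1] computed tangents to image sets by first derivatives, assuming inner calmness properties of the inverse mapping. Conditions under which all the objective multipliers are positive, known as total regularity, were studied by Bigi and Pappalardo [2].

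In this paper we determine when information of a given order at a local efficient solution forces it to be proper. Section 3 introduces two conditions of order $m$: one of Kuhn-Tucker type, and the absence of certain sequences of degenerate multipliers. Section 4 contains the following results, where $D$ is closed and pointed.

* Let $E_1$ be a Banach space and $E_2=\mathbb R^p$. Under a local closedness and Lipschitz assumption, the two conditions make a local efficient solution proper (Theorem 4.1(a)). For finite-dimensional $E_2$, the hypotheses of [16, Theorem 4.5] imply all of ours with $m=1$.
* If $D$ is also convex and solid, the conditions are the weakest sufficient ones that are unaffected by perturbations flat of order $m$ (Theorem 4.1(b)).
* If $E_2$ is an infinite-dimensional Banach space and $D$ has a compact base, no weaker condition on $f'(x_0,\cdot)$ can replace (1.1) (Proposition 4.2).
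* For convex $D$ and twice differentiable programs satisfying the Mangasarian-Fromovitz qualification, we obtain a test in terms of the first and second derivatives at $x_0$. For solid $D$ it is the weakest such test in that class of programs (Theorem 4.6). It requires neither strict minimality nor total regularity.

The method owes much to the theory of error bounds. Applying Ekeland's principle at points which violate an estimate is standard there; see Ioffe and Outrata [14]. Multipliers along critical sequences, their scaling by powers of $\|x-x_0\|$, and proofs of sharpness by flat perturbations are ideas from Gfrerer's work on metric subregularity [8, 9, 10]. Adding a small linear term to a scalarising function is familiar from the Tchebycheff scalarisations used for proper efficiency; compare [4].

## 2. Preliminaries

Let $E_1,E_2$ be real normed spaces, $x_0\in S\subset E_1$ and $f:E_1\to E_2$. After translations, **we always assume that $x_0=0$ and $f(x_0)=0$**. The closed ball is denoted by $B(x,r)$, and $m\ge1$ is an integer. Except in Definition 3.1 and Propositions 3.2 and 4.2, $E_2=\mathbb R^p$ with the Euclidean norm.

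The cone $D\subset E_2$ is closed, pointed and different from $\{0\}$. It is convex only when we say so, and it is called *solid* if it has interior points. As in [16], bases need not be convex. The unit vectors of a cone with a compact base form a compact set [16, Lemma 3.4], and in $\mathbb R^p$ every closed cone has such a base.

The tangent cone $T(S,x_0)$ consists of the limits of $x_k/t_k$ with $x_k\in S$ and $t_k\to0^+$. The Hadamard derivative is $f'(x_0,v)=\lim_{(t,u)\to(0^+,v)}f(tu)/t$. When it exists for all $v$, it is continuous and positively homogeneous in $v$. We use the following solution concepts from [16].

* $x_0\in\operatorname{LMin}(f,S)$ if $f(x)\notin-D\setminus\{0\}$ for all $x\in S$ near $x_0$.
* $x_0\in\operatorname{Bor}_2(f,S)$ if $x_0\in\operatorname{LMin}(f,S)$ and $T(f(S\cap U),0)\cap(-D)=\{0\}$ for some neighbourhood $U$ of $x_0$.
* $x_0\in\operatorname{KT}(f,S)$ if $x_0\in\operatorname{LMin}(f,S)$ and $f'(x_0,v)\notin-D\setminus\{0\}$ for all $v\in T(S,x_0)$.

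We denote by $\Lambda(D)$ the set of unit limiting normals to $-D$ away from its vertex. Thus $\lambda\in\Lambda(D)$ if
$$\lambda=\lim_{k\to\infty}\frac{y_k-q_k}{\|y_k-q_k\|},$$
where $y_k\notin-D$ converges to a unit vector of $-D$ and $q_k$ is a point of $-D$ nearest to $y_k$.

Suppose that $D$ is convex. Put $D^+=\{\lambda:\langle\lambda,d\rangle\ge0\ \forall d\in D\}$. Its interior is nonempty and consists of the vectors that are positive on $D\setminus\{0\}$. In this case
$$\Lambda(D)=\{\lambda\in D^+:\|\lambda\|=1,\ \langle\lambda,d\rangle=0\text{ for some }d\in D\setminus\{0\}\}.$$
For $D=\mathbb R^p_+$ these are the unit weights with a zero component. We also use the oriented distance of Hiriart-Urruty [12], in the form
$$\Delta(y)=\max\{\langle\lambda,y\rangle:\lambda\in D^+,\ \|\lambda\|=1\}.$$
It is sublinear and 1-Lipschitz, is nonpositive on $-D$, and equals $\operatorname{dist}(y,-D)$ outside $-D$. Hence $x_0\in\operatorname{LMin}(f,S)$ implies

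$$\Delta(f(x))=\operatorname{dist}(f(x),-D)\ge0\quad\text{for }x\in S\text{ near }x_0. \tag{2.1}$$

If $D$ is convex and solid, we fix $e$ with $B(e,1)\subset D$. Then $\langle\lambda,e\rangle\ge1$ for every unit $\lambda\in D^+$, and so

$$\Delta(y+\theta e)\ge\Delta(y)+\theta\qquad(\theta\ge0). \tag{2.2}$$

Ekeland's principle [6] is used in the following form. Let $\varphi$ be continuous and bounded below on a closed subset $X$ of a Banach space, let $x\in X$ and let $\ell>0$. Then there is $z\in X$ which satisfies $\varphi(z)+\ell\|z-x\|\le\varphi(x)$ and minimises $\varphi+\ell\|\cdot-z\|$ on $X$.

**LEMMA 2.1.** *Let $\phi(t)\ge0$ and $\phi(t)=o(t^m)$ as $t\to0^+$. There is a $C^1$ function $\omega$ on $[0,\infty)$, positive on $(0,\infty)$, with $\omega(0)=0$, $\omega'(t)=o(t^{m-1})$ and $\phi(t)=o(\omega(t))$.*

PROOF. Extend $\phi$ by zero if necessary, and put
$$\eta(t)=\Big(\min\Big\{1,\ t+\sup_{0<s\le t}\frac{\phi(s)}{s^m}\Big\}\Big)^{1/2},\qquad \eta_1(t)=\frac1t\int_t^{2t}\eta(s)\,ds.$$
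The function $\eta$ is positive and nondecreasing, and tends to $0$ at $0$. The function $\eta_1$ is continuous, and $\eta(t)\le\eta_1(t)\le\eta(2t)$. Take $\omega(t)=\int_0^{2t}s^{m-1}\eta_1(s)\,ds$. Then $\omega'(t)=o(t^{m-1})$ and $\omega(t)\ge t^m\eta(t)$, whereas $\phi(t)\le t^m\eta(t)^2$ for small $t$. ∎

## 3. Improper and degenerate sequences

We first describe the failure of properness in the initial space.

**DEFINITION 3.1.** A sequence $x_k\to x_0$ in $S$ is *improper* if $f(x_k)\ne0$ and $\operatorname{dist}(f(x_k),-D)/\|f(x_k)\|\to0$.

**PROPOSITION 3.2.** *Let $D$ have a compact base and let $f|_S$ be continuous at $x_0$. Then $x_0\in\operatorname{Bor}_2(f,S)$ if and only if there is no improper sequence.*

PROOF. If there is none, there are $M>0$ and a neighbourhood $U$ of $x_0$ such that $\|y\|\le M\operatorname{dist}(y,-D)$ for $y\in f(S\cap U)$. This inequality extends to the closed cone generated by $f(S\cap U)$, which contains $T(f(S\cap U),0)$. Both requirements in the definition of $\operatorname{Bor}_2$ follow.

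If $(x_k)$ is improper, a subsequence of $f(x_k)/\|f(x_k)\|$ converges to a unit vector of $-D$. Since $f(x_k)\to0$, this vector lies in $T(f(S\cap U),0)$ for every $U$. ∎

**DEFINITION 3.3** (*Kuhn-Tucker condition of order $m$*). Condition $(\mathrm K_m)$ holds if every improper sequence satisfies $f(x_k)=o(\|x_k\|^m)$.

This condition leaves open the possibility of improperness at scales smaller than $\|x\|^m$. The next notion will detect it.

**DEFINITION 3.4** (*Degenerate sequences*). Let $z_k\in S\setminus\{x_0\}$ with $t_k=\|z_k\|\to0$, and let $\lambda_k$ be unit vectors converging to an element of $\Lambda(D)$.

(1) The sequence $(z_k,\lambda_k)$ is *degenerate of order $m$* if $f(z_k)=o(t_k^m)$ and there are $\varepsilon_k\to0^+$ and $\rho_k>0$ such that

$$\langle\lambda_k,f(x)-f(z_k)\rangle\ge-\varepsilon_kt_k^{m-1}\|x-z_k\|\quad\forall x\in S\cap B(z_k,\rho_k). \tag{3.1}$$

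(2) Let $D$ be convex. A degenerate sequence of order $m$ is *essential* if $\lambda_k\in D^+$ and, for every positive sequence $r_k=o(t_k)$, there are $\varepsilon'_k\to0^+$ such that, for large $k$,

$$\Delta(f(x)-f(z_k))\ge-\varepsilon'_kt_k^{m-1}\|x-z_k\|\quad\forall x\in S\cap B(z_k,r_k). \tag{3.2}$$

Inequality (3.1) says that $\lambda_k$ is an approximate multiplier at $z_k$. Inequality (3.2) says that $z_k$ is approximately weakly efficient at every scale smaller than $t_k$.

Regularity of the data is needed only where $f$ is small. We use the following assumption.

**(R)** The restriction $f|_S$ is continuous at $x_0$. For some $c>0$ the set
$$S_c=\{x\in S:\|x\|\le c,\ \|f(x)\|\le c\|x\|\}$$
is closed, and $f|_S$ is Lipschitz near each point of $S_c\setminus\{x_0\}$.

It holds, in particular, if $S$ is closed near $x_0$ and $f$ is Lipschitz near $x_0$. We now compare these notions with those of [16].

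**PROPOSITION 3.5.** *Let $E_1$ be finite dimensional and $f$ Hadamard directionally differentiable at $x_0$.*

(a) *$(\mathrm K_1)$ holds if and only if $f'(x_0,v)\notin-D\setminus\{0\}$ for all $v\in T(S,x_0)$.*

(b) *If* (1.1) *holds, then $x_0\in\operatorname{LMin}(f,S)$, both* (R) *and $(\mathrm K_1)$ hold, and there is no degenerate sequence of order $1$.*

PROOF. Every sequence $x_k\to x_0$ in $S\setminus\{x_0\}$ has a subsequence along which
$$x_k/\|x_k\|\to v\in T(S,x_0),\qquad f(x_k)/\|x_k\|\to f'(x_0,v).$$
Every unit tangent vector arises in this way. Such a subsequence is improper and violates $f(x_k)=o(\|x_k\|)$ exactly when $f'(x_0,v)\in-D\setminus\{0\}$. This proves (a).

The same observation shows that $f|_S$ is continuous at $x_0$. Under (1.1) it also gives $\alpha>0$ with
$$\|f(x)\|\ge\operatorname{dist}(f(x),-D)\ge\alpha\|x\|\quad\text{for }x\in S\text{ near }x_0.$$
Thus $x_0$ is locally efficient, $S_c=\{x_0\}$ for small $c$, and $f(z_k)=o(t_k)$ is impossible. Finally, $(\mathrm K_1)$ follows from (a). ∎

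**DEFINITION 3.6.** A function $g$ on $E_1$ is *$m$-flat* if $g(x_0)=0$ and its Lipschitz constant on $B(x_0,r)$ is $o(r^{m-1})$ as $r\to0^+$.

Two $C^m$ functions with the same Taylor polynomial of degree $m$ at $x_0$ differ by an $m$-flat function. For $\omega$ as in Lemma 2.1, the function $\omega(\|x\|)$ is $m$-flat, and it is $C^1$ if $E_1$ is a Hilbert space.

**PROPOSITION 3.7.** *Adding an $m$-flat function $g$ to $f$ preserves* (R) *and $(\mathrm K_m)$. It changes neither the degenerate sequences of order $m$ nor the essential ones.*

PROOF. We have $g(x)=o(\|x\|^m)$. For small $c'$, the set $S_{c'}$ associated with $f+g$ is therefore contained in the set $S_c$ associated with $f$. It is closed because $f+g$ is continuous on $S_c\cap B(x_0,c')$. This gives (R).

A sequence which is improper for $f+g$, and on which $\|(f+g)(x_k)\|/\|x_k\|^m$ is bounded away from zero, has the same two properties for $f$. This gives $(\mathrm K_m)$.

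Finally, $g(z_k)=o(t_k^m)$. On $B(z_k,t_k)$, adding $g$ changes the left sides of (3.1) and (3.2) by at most $o(t_k^{m-1})\|x-z_k\|$. ∎

## 4. Conditions for local proper efficiency

We can now prove the main result.

**THEOREM 4.1.** *Let $E_1$ be a Banach space, $D\subset\mathbb R^p$ a closed pointed cone and $m\ge1$. Suppose that* (R) *holds and that $x_0\in\operatorname{LMin}(f,S)$.*

(a) *If $(\mathrm K_m)$ holds and there is no degenerate sequence of order $m$, then $x_0\in\operatorname{Bor}_2(f,S)$. If $D$ is convex, only the essential sequences need be excluded.*

(b) *If $D$ is convex and solid, the following are equivalent.*

* (i) *$(\mathrm K_m)$ holds and there is no essential degenerate sequence of order $m$.*
* (ii) *$x_0\in\operatorname{Bor}_2(f+g,S)$ for every $m$-flat $g:E_1\to\mathbb R^p$ such that $x_0\in\operatorname{LMin}(f+g,S)$.*

*If $E_1$ is a Hilbert space, the equivalence remains true when $g$ in* (ii) *is required to be $C^1$.*

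PROOF. (a) Suppose that $(\mathrm K_m)$ holds and $x_0\notin\operatorname{Bor}_2(f,S)$. We construct a degenerate sequence, which is essential if $D$ is convex.

By Proposition 3.2 there is an improper sequence $(x_k)$. We may assume that $f(x_k)/\|f(x_k)\|\to-d$ with $d\in D$. Choose a unit vector $a$ with $\langle a,d\rangle>0$, taking $a\in D^+$ if $D$ is convex. Put
$$\delta_k=\Big(\frac{\operatorname{dist}(f(x_k),-D)}{\|f(x_k)\|}\Big)^{1/2}+\frac1k,\qquad \psi_k(y)=\operatorname{dist}(y,-D)+\delta_k\langle a,y\rangle.$$
Then $\delta_k\to0$, and $\psi_k(f(x_k))<0$ for large $k$. Only large $k$ are considered below. Let $\tau_k=\|x_k\|$ and
$$X_k=S\cap B(x_k,\tau_k/2),\qquad Z_k=\{x\in X_k:\psi_k(f(x))\le0\},\qquad \beta_k=\tau_k^{-m}\sup_{x\in Z_k}\|f(x)\|.$$
Since $x_k\in Z_k$, we have $\beta_k>0$. Moreover,

$$\operatorname{dist}(f(x),-D)\le\delta_k\|f(x)\|\quad\forall x\in Z_k. \tag{4.1}$$

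It follows that $\beta_k\to0$. Otherwise, points chosen from infinitely many $Z_k$ would form an improper sequence violating $(\mathrm K_m)$.

Consequently $Z_k\subset S_c\setminus\{x_0\}$. Thus $Z_k$ is a sublevel set of the continuous function $\psi_k\circ f$ on the closed set $S_c\cap B(x_k,\tau_k/2)$, and so it is closed. On $Z_k$ we have $\psi_k\circ f\ge-\delta_k\beta_k\tau_k^m$.

Apply Ekeland's principle on $Z_k$, starting at $x_k$, with $\ell_k=\beta_k\tau_k^{m-1}$. We obtain $z_k\in Z_k$ such that, with $y_k=f(z_k)$,
$$\psi_k(y_k)<0,\qquad\|z_k-x_k\|\le\delta_k\tau_k,$$
and

$$\psi_k(f(x))-\psi_k(y_k)\ge-\ell_k\|x-z_k\| \tag{4.2}$$

for $x\in Z_k$. As $\psi_k\circ f>0$ on $X_k\setminus Z_k$, inequality (4.2) holds on all of $X_k$. Put $t_k=\|z_k\|$. Then $t_k/\tau_k\to1$, and therefore
$$y_k=o(t_k^m),\qquad\ell_k=o(t_k^{m-1}),\qquad S\cap B(z_k,t_k/4)\subset X_k.$$

Since $\psi_k(y_k)<0$, we have $y_k\ne0$. Local efficiency now gives $y_k\notin-D$. Let $q_k$ be a point of $-D$ nearest to $y_k$, and let $n_k=(y_k-q_k)/\|y_k-q_k\|$. By (4.1), along a subsequence $y_k/\|y_k\|$ converges to a unit vector of $-D$. Since $D$ is a cone, we may also assume that $n_k\to\lambda\in\Lambda(D)$. For every $y$,
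$$\operatorname{dist}(y,-D)\le\|y-q_k\|\le\operatorname{dist}(y_k,-D)+\langle n_k,y-y_k\rangle+\frac{\|y-y_k\|^2}{2\|y_k-q_k\|}.$$
Take $y=f(x)$. Because $f|_S$ is Lipschitz near $z_k$, the last term is at most $\ell_k\|x-z_k\|$ for $x\in S$ close enough to $z_k$. For such $x$, (4.2) yields
$$\langle n_k+\delta_ka,\ f(x)-y_k\rangle\ge-2\ell_k\|x-z_k\|.$$
Hence $(z_k,\lambda_k)$, with $\lambda_k=(n_k+\delta_ka)/\|n_k+\delta_ka\|$, is degenerate of order $m$.

If $D$ is convex, then $n_k,a\in D^+$, so $\lambda_k\in D^+$. By (4.2), (2.1) and the sublinearity of $\Delta$, for $x\in X_k$ we have
$$-\ell_k\|x-z_k\|\le\Delta(f(x))-\Delta(y_k)+\delta_k\langle a,f(x)-y_k\rangle\le(1+\delta_k)\Delta(f(x)-y_k).$$
This gives (3.2), so the sequence is essential.

(b) That (i) implies (ii) follows from (a) and Proposition 3.7.

Assume (ii). Taking $g=0$, we see that $f$ has no improper sequence, so $(\mathrm K_m)$ holds. Suppose that $(z_k,\lambda_k)$ is an essential degenerate sequence of order $m$, with $\lambda_k\to\lambda$. Put $y_k=f(z_k)$, and choose a unit vector $d\in D$ with $\langle\lambda,d\rangle=0$.

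Let $r_k=t_k(\|y_k\|t_k^{-m}+1/k)^{1/2}$. Then $r_k=o(t_k)$ and $\|y_k\|/r_k=o(t_k^{m-1})$. By Definition 3.4 there are positive numbers $L_k=o(t_k^{m-1})$ and $\rho_k\le r_k$ such that, for large $k$, we have $\|y_k\|\le L_kr_k$ and

$$\langle\lambda_k,f(x)-y_k\rangle\ge-L_k\|x-z_k\|\quad\forall x\in S\cap B(z_k,\rho_k), \tag{4.3}$$

$$\Delta(f(x)-y_k)\ge-L_k\|x-z_k\|\quad\forall x\in S\cap B(z_k,r_k). \tag{4.4}$$

Pass to a subsequence on which these inequalities hold, $t_{k+1}\le t_k/4$ and $3r_k\le t_k/2$. The balls $B(z_k,3r_k)$ then lie in the disjoint annuli $t_k/2\le\|x\|\le3t_k/2$.

Put $\gamma_k=\langle\lambda_k,d\rangle+1/k$, so that $\gamma_k\to0^+$. Choose $s_k>0$ so small that $b_k=s_k(\gamma_ke-d)$ satisfies $\|b_k\|\le L_k\rho_k$. Note that $\langle\lambda_k,b_k\rangle\ge s_k/k>0$. Next choose $\sigma_k\in(0,r_k]$ with $L_k\sigma_k\le s_k/k$.

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[3/2,\infty)$. Writing $r=\|x-z_k\|$, define
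$$g_k(x)=\chi\Big(\frac r{r_k}\Big)(b_k-y_k)+3L_k\,\chi\Big(\frac r{2r_k}\Big)\sqrt{r^2+\sigma_k^2}\;e,\qquad g=\sum_kg_k.$$
The function $g_k$ vanishes outside $B(z_k,3r_k)$. Since $\|b_k-y_k\|\le2L_kr_k$ and $\sigma_k\le r_k$, it is $CL_k$-Lipschitz, where $C$ depends only on $\chi$ and $e$. The Lipschitz constant of $g$ on $B(x_0,t)$ is therefore at most
$$2C\sup\{L_k:t_k\le2t\}=o(t^{m-1}).$$
So $g$ is $m$-flat. In a Hilbert space $g$ is $C^\infty$ away from $x_0$, and this estimate shows that it is $C^1$ everywhere.

Let $F=f+g$ and let $x\in S$ be near $x_0$. We check that $F(x)\notin-D\setminus\{0\}$. If $r=\|x-z_k\|\le r_k$ for some $k$, then
$$F(x)=(f(x)-y_k)+b_k+\theta e\quad\text{with }\theta\ge3L_kr.$$

*Case 1: $r\le\rho_k$.* By (4.3), $\langle\lambda_k,F(x)\rangle\ge-L_kr+s_k/k+3L_kr>0$.

*Case 2: $\rho_k<r\le r_k$.* By (4.4) and (2.2), $\Delta(F(x))\ge-L_kr-L_k\rho_k+3L_kr>0$.

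*Case 3: $r_k<r\le2r_k$.* By (2.1) and (2.2), $\Delta(F(x))\ge-2L_kr_k+3L_kr>0$.

*Case 4: $\|x-z_k\|>2r_k$ for all $k$.* Here $F(x)=f(x)+\theta e$ with $\theta\ge0$. If $\theta>0$, then $\Delta(F(x))>0$. If $\theta=0$, then $F(x)=f(x)\notin-D\setminus\{0\}$.

Hence $x_0\in\operatorname{LMin}(F,S)$. On the other hand,
$$F(z_k)/s_k=-d+(\gamma_k+3L_k\sigma_k/s_k)e\to-d.$$
Thus $(z_k)$ is improper for $F$. By Proposition 3.2 this contradicts (ii). ∎

By Proposition 3.5(b), the case $m=1$ of part (a) contains [16, Theorem 4.5] for finite-dimensional $E_2$, with no additional assumption on $S$, $f$ or $D$. Part (b) shows that condition (i) becomes weaker as $m$ increases. The use of a Banach space $E_1$ does not conflict with [16, Example 4.6], where $x_0$ is not locally efficient.

The next result explains why we took $E_2$ finite dimensional.

**PROPOSITION 4.2.** *Let $E_1$ be finite dimensional, $E_2$ an infinite-dimensional Banach space, $D$ a cone with a compact base, and $f$ Hadamard directionally differentiable at $x_0$. If* (1.1) *fails, there is $F$ with $F'(x_0,\cdot)=f'(x_0,\cdot)$ such that $x_0\in\operatorname{LMin}(F,S)\setminus\operatorname{Bor}_2(F,S)$.*

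PROOF. Let $h=f'(x_0,\cdot)$. The linear span $Y$ of $h(E_1)\cup D$ is $\sigma$-compact, so by Baire's theorem there is $b\in E_2\setminus Y$. Take $x_k\in S$ such that $t_k=\|x_k\|$ decreases strictly to $0$ and $x_k/t_k\to v$, where $h(v)\in-D$. Fix $d\in D\setminus\{0\}$.

If $h(v)\neq0$, put $\omega(t)=t^2$. If $h(v)=0$, use Lemma 2.1 with $m=1$ to choose $\omega$ with $h(x_k)=o(\omega(t_k))$. Define
$$F(x)=h(x)-\omega(\|x\|)d+\|x\|\,\omega(\|x\|)\,b.$$
Then $F'(x_0,\cdot)=h$. For $x\ne x_0$ we have $F(x)\notin Y$, so $x_0$ is efficient. In the first case $F(x_k)/t_k\to h(v)$, and in the second $F(x_k)/\omega(t_k)\to-d$. In both cases $(x_k)$ is improper, and Proposition 3.2 applies. ∎

We turn to explicit conditions. For a closed set $S\subset\mathbb R^n$, let $N(S,x)$ be the limiting normal cone [20, Definition 6.3]. For a unit vector $v$, the directional cone $N(S,x_0;v)$ consists of the limits of $\xi_k\in N(S,z_k)$, where $z_k\to x_0$ in $S\setminus\{x_0\}$ and $z_k/\|z_k\|\to v$; see [9]. The set $S$ is *Clarke regular* at $x_0$ if $N(S,x_0)$ is the negative polar of $T(S,x_0)$. In that case $T(S,x_0)$ is convex [20, Corollary 6.30].

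**COROLLARY 4.3.** *Let $S\subset\mathbb R^n$ be closed, let $f:\mathbb R^n\to\mathbb R^p$ be $C^1$ and put $A=\nabla f(x_0)$.*

(a) *Suppose that $x_0\in\operatorname{KT}(f,S)$, and that $-A^T\lambda\notin N(S,x_0;v)$ for all $\lambda\in\Lambda(D)$ and all unit $v\in T(S,x_0)\cap\ker A$. Then $x_0\in\operatorname{Bor}_2(f,S)$.*

(b) *Let $D$ be convex and solid, $S$ Clarke regular at $x_0$ and $x_0\in\operatorname{LMin}(f,S)$. The implication*
$$x_0\in\operatorname{LMin}(F,S)\ \Longrightarrow\ x_0\in\operatorname{Bor}_2(F,S)$$
*holds for all $C^1$ functions $F$ with $\nabla F(x_0)=A$ if and only if either* (1.1) *holds or*

$$\{\lambda\in D^+\setminus\{0\}:\langle\lambda,Au\rangle\ge0\ \ \forall u\in T(S,x_0)\}\subset\operatorname{int}D^+. \tag{4.5}$$

PROOF. (a) Proposition 3.5(a) gives $(\mathrm K_1)$. Suppose that $(z_k,\lambda_k)$ is degenerate of order 1, with $\lambda_k\to\lambda$. We may assume that $z_k/t_k\to v$, and then $Av=0$.

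At a local minimiser over $S$ of a locally Lipschitz function, the negative of some limiting subgradient is a limiting normal to $S$ [20, Theorem 8.15]. Applied to (3.1), this gives
$$-\nabla f(z_k)^T\lambda_k\in N(S,z_k)+B(0,\varepsilon_k).$$
Hence $-A^T\lambda\in N(S,x_0;v)$, a contradiction. So Theorem 4.1(a) applies.

(b) The sufficiency of (1.1) has been shown above. Assume (4.5). By efficiency, the convex cone $A(T(S,x_0))$ does not meet $-\operatorname{int}D$. By separation, the set on the left of (4.5) is nonempty. Its elements are positive on $D\setminus\{0\}$, so $Au\notin-D\setminus\{0\}$ for $u\in T(S,x_0)$. Since $N(S,x_0;v)\subset N(S,x_0)$, part (a) applies to every $F$ in question for which $x_0$ is locally efficient.

Suppose that both conditions fail. There are unit vectors $\lambda\in D^+$ and $d\in D$ such that $\langle\lambda,d\rangle=0$ and $\langle\lambda,Ax\rangle\ge-o(\|x\|)$ on $S$. There are also $x_k\in S$ such that $t_k=\|x_k\|$ decreases strictly to $0$ and $x_k/t_k\to v$, where $Av\in-D$.

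By Lemma 2.1 with $m=1$, choose $\omega_1$ such that $\langle\lambda,Ax\rangle+\omega_1(\|x\|)>0$ for $x\in S\setminus\{x_0\}$ near $x_0$. If $Av\neq0$, put $\omega_2=0$. Otherwise choose $\omega_2$ by the same lemma so that $\|Ax_k\|+\omega_1(t_k)=o(\omega_2(t_k))$. Let
$$F(x)=Ax+\omega_1(\|x\|)e-\omega_2(\|x\|)d.$$
Then $\langle\lambda,F(x)\rangle>0$ for $x\in S\setminus\{x_0\}$ near $x_0$, so $x_0$ is locally efficient. The sequence $(x_k)$ is improper for $F$. ∎

Condition (4.5) is a form of total regularity [2]. Its sufficiency is to be expected from [13], and we do not claim that part as new. The following examples show what is gained on sets that are not Clarke regular.

**EXAMPLE 4.4.** Let $E_1=\mathbb R^3$ and $D=\mathbb R^2_+$, so that $\Lambda(D)=\{(1,0),(0,1)\}$. Let $\Pi$ be the plane $x_3=0$.

(a) Take $S=\Pi\cup\{(0,0,t):t\ge0\}$ and $Ax=(x_1+x_3,-x_1)$. The unit critical directions are $v=(0,\pm1,0)$, so (1.1) fails. There is also a degenerate multiplier at $x_0$, because $-A^T\lambda=(1,0,0)\in N(S,x_0)$ for $\lambda=(0,1)$.

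However, $Av=0$ and $N(S,x_0;v)=\Pi^\perp$, while $A^T\lambda\in\Pi^\perp$ forces the two components of $\lambda$ to be equal. By Corollary 4.3(a), local efficiency of $x_0$ implies properness for every $C^1$ function with derivative $A$.

(b) Take $S=\Pi\cup\{(0,t,t^2):t\in\mathbb R\}$ and $f(x)=(x_1+x_3,-x_1+x_3)$. Then $f_1+f_2\ge0$ on $S$ and $T(S,x_0)=\Pi$, so $x_0\in\operatorname{KT}(f,S)$. The points $(0,1/k,1/k^2)$, with $\lambda_k=(1,0)$, form a degenerate sequence of order 1.

There is no essential one. At points $z_k\in\Pi$, inequality (3.1) forces the two components of $\lambda_k$ to differ by at most $\varepsilon_k$, which is impossible for large $k$. For $z_k=(0,t,t^2)$, the point $x=(0,t,0)$ satisfies $\|x-z_k\|=t^2\le t_k^2$ and
$$\Delta(f(x)-f(z_k))=-\|x-z_k\|,$$
contrary to (3.2). Thus condition (i) of Theorem 4.1 holds with $m=1$, and the word "essential" cannot be removed from it.

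By Corollary 4.3(b), first derivatives give nothing beyond (1.1) and (4.5) on Clarke regular sets when $D$ is convex and solid. We therefore pass to order two. A function is called *twice differentiable* here if it is $C^1$ near $x_0$ and its derivative is Fréchet differentiable at $x_0$. A 2-flat $C^1$ function is twice differentiable, and both its derivatives vanish at $x_0$.

Let $I,J$ be disjoint finite sets, and let $f:\mathbb R^n\to\mathbb R^p$ and $G:\mathbb R^n\to\mathbb R^{I\cup J}$ be twice differentiable. Consider
$$S=\{x:G(x)\in P\},\qquad P=\{\pi:\pi_j\le0\ (j\in I),\ \pi_j=0\ (j\in J)\}.$$
Inactive constraints are omitted, so that $G(x_0)=0$. Write
$$A=\nabla f(x_0),\qquad H=\nabla^2f(x_0),\qquad G'=\nabla G(x_0),\qquad G''=\nabla^2G(x_0).$$
For $I_0\subset I$ put
$$M(I_0)=\{\mu\in\mathbb R^{I\cup J}:\mu_j\ge0\ (j\in I_0),\ \mu_j=0\ (j\in I\setminus I_0)\}.$$
The Mangasarian-Fromovitz qualification says that $\mu\in M(I)$ and $G'^T\mu=0$ imply $\mu=0$. By Robinson's theorem [19], it provides $C_0>0$ with

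$$\operatorname{dist}(x,S)\le C_0\operatorname{dist}(G(x),P)\quad\text{for }x\text{ near }x_0. \tag{4.6}$$

**DEFINITION 4.5.** A pair $(v,w)\in\mathbb R^n\times\mathbb R^n$ is *admissible* if
$$Av=0,\qquad G'v\in P,\qquad G'w+G''(v,v)\in P.$$
For such a pair we put
$$I(v,w)=\{j\in I:G'_jv=0,\ G'_jw+G''_j(v,v)=0\},$$
$$K(v,w)=\{u:Au\in-D,\ G'_ju\le0\ (j\in I(v,w)),\ G'_ju=0\ (j\in J)\}.$$

We consider two conditions.

**(Q1)** No admissible pair, including those with $v=0$, satisfies $Aw+H(v,v)\in-D\setminus\{0\}$.

**(Q2)** Whenever $(v,w)$ is admissible, $v\ne0$ and $Aw+H(v,v)=0$, and whenever $\lambda\in\Lambda(D)$ and $\mu\in M(I(v,w))$ satisfy $A^T\lambda+G'^T\mu=0$, there is $u\in K(v,w)$ with
$$\langle\lambda,H(v,u)\rangle+\langle\mu,G''(v,u)\rangle<0.$$

**THEOREM 4.6.** *Let $D\subset\mathbb R^p$ be a closed convex pointed cone, and let $f$ and $G$ be twice differentiable. Suppose that the Mangasarian-Fromovitz qualification holds and that $x_0\in\operatorname{LMin}(f,S)$.*

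(a) *If* (Q1) *and* (Q2) *hold, then $x_0\in\operatorname{Bor}_2(f,S)$.*

(b) *If* (Q1) *fails, then $x_0\notin\operatorname{Bor}_2(f,S)$.*

(c) *If* (Q2) *fails and $D$ is solid, there are twice differentiable $F$ and $\tilde G$, with the same values and first and second derivatives at $x_0$ as $f$ and $G$, such that $x_0\in\operatorname{LMin}(F,\tilde S)\setminus\operatorname{Bor}_2(F,\tilde S)$, where $\tilde S=\tilde G^{-1}(P)$. If $G$ is linear, one can take $\tilde G=G$.*

PROOF. (a) We first verify $(\mathrm K_2)$. If it fails, there are $x_k\to x_0$ in $S$ such that, with $t_k=\|x_k\|$ and $s_k=\|f(x_k)\|$,
$$x_k/t_k\to v,\qquad f(x_k)/s_k\to-d\in-D\setminus\{0\},\qquad t_k^2/(2s_k)\to\kappa\in[0,\infty).$$
The cone $\{(Au,G'u-\pi):u\in\mathbb R^n,\ \pi\in P\}$ is polyhedral, hence closed. It contains the vectors $s_k^{-1}(Ax_k,G'x_k-G(x_k))$, which by Taylor's formula converge to
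$$(-d-\kappa H(v,v),\ -\kappa G''(v,v)).$$
So there is $w$ with

$$Aw+\kappa H(v,v)=-d,\qquad G'w+\kappa G''(v,v)\in P. \tag{4.7}$$

Also $G'v\in P$. If $\kappa>0$, then $s_k=O(t_k^2)$ and hence $Av=0$. In either case $(\sqrt\kappa\,v,w)$ is admissible and violates (Q1).

Next suppose that $(z_k,\lambda_k)$ is an essential degenerate sequence of order 2, with $t_k=\|z_k\|$ and $\lambda_k\to\lambda$. We may assume that $z_k/t_k\to v$ and that $I_0=\{j\in I:G_j(z_k)=0\}$ is independent of $k$. Then $G(z_k)$ lies in the polyhedral cone
$$P_0=\{\pi\in P:\pi_j=0\ (j\in I_0)\}.$$
Hence $G'v\in P_0$, and $Av=0$ because $f(z_k)=o(t_k^2)$. Repeat the argument leading to (4.7) with $z_k$, $P_0$, $s_k=t_k^2/2$ and $d=0$. It gives $w$ with
$$Aw+H(v,v)=0,\qquad G'w+G''(v,v)\in P_0.$$
So $(v,w)$ is admissible and $I_0\subset I(v,w)$.

By (3.1), $z_k$ locally minimises $\langle\lambda_k,f(\cdot)\rangle+\varepsilon_kt_k\|\cdot-z_k\|$ on $S$. The Fritz John rule for locally Lipschitz programs [5, Theorem 6.1.1] gives $\alpha_k\ge0$ and $\mu_k\in M(I_0)$, with $\alpha_k+\|\mu_k\|=1$, such that
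$$\|\alpha_k\nabla f(z_k)^T\lambda_k+\nabla G(z_k)^T\mu_k\|\le\alpha_k\varepsilon_kt_k.$$
By the constraint qualification, $0$ is not a cluster point of $(\alpha_k)$. After division by $\alpha_k$ and passage to a subsequence, we may assume that $\alpha_k=1$ and $\mu_k\to\mu\in M(I_0)\subset M(I(v,w))$. In the limit, $A^T\lambda+G'^T\mu=0$.

Let $u\in K(v,w)$. Expanding the derivatives at $x_0$, we get
$$\langle\lambda_k,Au\rangle+\langle\mu_k,G'u\rangle+\langle\lambda_k,H(z_k,u)\rangle+\langle\mu_k,G''(z_k,u)\rangle=o(t_k).$$
The first two terms are nonpositive, because $\lambda_k\in D^+$ and $\mu_k\in M(I(v,w))$. Dividing by $t_k$ and passing to the limit gives
$$\langle\lambda,H(v,u)\rangle+\langle\mu,G''(v,u)\rangle\ge0\quad\forall u\in K(v,w).$$
This contradicts (Q2). Theorem 4.1(a) now applies.

(b) For an admissible pair $(v,w)$ and $t>0$, put
$$x(t)=tv+\tfrac12t^2w,\qquad\pi(t)=tG'v+\tfrac12t^2\big(G'w+G''(v,v)\big)\in P.$$
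Then

$$G(x(t))=\pi(t)+o(t^2),\qquad f(x(t))=\tfrac12t^2\big(Aw+H(v,v)\big)+o(t^2). \tag{4.8}$$

By (4.6) there are feasible points within $o(t^2)$ of $x(t)$. If $(v,w)$ violates (Q1), these points yield an improper sequence.

(c) Let $v,w,\lambda,\mu$ violate (Q2). Replacing $(v,w)$ by $(\alpha v,\alpha^2w)$ with $\alpha>0$, we may assume that $\|v\|=1$. For large $k$ put $\tau_k=8^{-k}$, $z_k=x(\tau_k)$ and $t_k=\|z_k\|$, so that $t_k/\tau_k\to1$. With $\chi$ as in the proof of Theorem 4.1, define
$$\tilde G(x)=G(x)+\sum_k\chi\big(4\|x-z_k\|/t_k\big)\big(\pi(\tau_k)-G(z_k)\big).$$
The terms of the sum have disjoint supports. By (4.8), the $k$th has derivative $o(t_k)$. Thus $\tilde G-G$ is $C^1$ and 2-flat, and it vanishes if $G$ is linear. Moreover $\tilde G(z_k)=\pi(\tau_k)$, so $z_k\in\tilde S$.

For $x\in\tilde S$ we have $\operatorname{dist}(G(x),P)=o(\|x\|^2)$. By (4.6) and (2.1), it follows that $\Delta(f(x))\ge-o(\|x\|^2)$ on $\tilde S$. Lemma 2.1 with $m=2$, together with (2.2), gives a function
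$$\tilde f(x)=f(x)+\omega(\|x\|)e$$
such that $\Delta(\tilde f(x))>0$ for $x\in\tilde S\setminus\{x_0\}$ near $x_0$. So $x_0\in\operatorname{LMin}(\tilde f,\tilde S)$, and $\tilde f-f$ is $C^1$ and 2-flat. By (4.8), $\tilde f(z_k)=o(t_k^2)$.

It remains to find multipliers at $z_k$. Define $\zeta\in\mathbb R^n$ by
$$\langle\zeta,u\rangle=\langle\lambda,H(v,u)\rangle+\langle\mu,G''(v,u)\rangle.$$
The cone $K(v,w)$ is the negative polar of the convex cone $W=A^TD^++G'^TM(I(v,w))$. Since $\langle\zeta,\cdot\rangle\ge0$ on $K(v,w)$, the bipolar theorem gives $-\zeta\in\operatorname{cl}W$. Choose $\eta_k\in D^+$ and $\nu_k\in M(I(v,w))$ with
$$A^T\eta_k+G'^T\nu_k\to-\zeta.$$
By repeating terms of these sequences, we can ensure that $\tau_k(\|\eta_k\|+\|\nu_k\|)\to0$. Put
$$\lambda_k=\lambda+\tau_k\eta_k,\qquad\mu_k=\mu+\tau_k\nu_k,\qquad\mathcal L_k=\langle\lambda_k,\tilde f\rangle+\langle\mu_k,\tilde G\rangle.$$
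Let $r_k=o(t_k)$ be positive. Uniformly for $x\in B(z_k,r_k)$ we have $x=\tau_kv+o(\tau_k)$, and therefore
$$\nabla\mathcal L_k(x)=\tau_k\big(A^T\eta_k+G'^T\nu_k+\zeta\big)+o(\tau_k)=o(t_k).$$
For $x\in\tilde S$ we also have $\langle\mu_k,\tilde G(x)\rangle\le0=\langle\mu_k,\tilde G(z_k)\rangle$. Hence, uniformly on $\tilde S\cap B(z_k,r_k)$,
$$\langle\lambda_k,\tilde f(x)-\tilde f(z_k)\rangle\ge\mathcal L_k(x)-\mathcal L_k(z_k)\ge-o(t_k)\|x-z_k\|.$$
Since $\lambda_k\in D^+$ and $\lambda_k\to\lambda$, this proves both (3.1) and (3.2) for $(z_k,\lambda_k/\|\lambda_k\|)$. We have found an essential degenerate sequence of order 2 for $\tilde f$ on $\tilde S$. Theorem 4.1(b) provides a 2-flat $C^1$ function $g$ such that $F=\tilde f+g$ has the required properties. ∎

Suppose, in this setting, that $x_0$ is a strict minimum of order two, that is, $\operatorname{dist}(f(x),-D)\ge\alpha\|x\|^2$ on $S$ near $x_0$ for some $\alpha>0$. By (4.6) and (4.8), no admissible pair with $v\neq0$ has $Aw+H(v,v)\in-D$. Then (Q2) is vacuous and (Q1) reduces to Kuhn-Tucker properness. The last example shows that the theorem goes beyond this case.

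**EXAMPLE 4.7.** Let $S=\mathbb R^n$, $D=\mathbb R^2_+$ and $f=(q,-q)+g$, where $q$ is a quadratic form and $g$ is $C^1$ and 2-flat. Here $A=0$, so every direction is critical and every weight is a multiplier. Both (1.1) and (4.5) fail.

Condition (Q1) always holds. Condition (Q2) says that $\nabla q(v)\ne0$ whenever $v\ne0$ and $q(v)=0$, which means that $q$ is nondegenerate. By Theorem 4.6, *local efficiency of $x_0$ implies properness for every such $g$ if and only if $q$ is nondegenerate*. In contrast, strict minimality of order two requires $q$ to be definite.

For instance, when $n=2$ the theorem applies to
$$f(x)=(x_1x_2,\ -x_1x_2-x_1^2x_2^2).$$
Here $x_0$ is not a strict minimum of any order, and it is not a local minimiser of any weighted sum with nonzero nonnegative weight vector. For the degenerate form $q=x_2^2$, the function
$$f(x)=(x_2^2+x_1^6,\ -x_2^2-x_1^4)$$
has $x_0$ as an efficient solution, while the sequence $(1/k,0)$ is improper.

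## 5. Conclusions

With finitely many objectives, critical directions are not in themselves an obstacle to a test for Borwein properness. Under (R) and $(\mathrm K_m)$, a local efficient solution can be improper only if there is a degenerate sequence of order $m$. For convex solid cones, every essential sequence of this kind produces improperness after a suitable $m$-flat perturbation that preserves local efficiency. Corollary 4.3 and Theorem 4.6 give explicit tests at orders one and two.

The converse statements have two limits. In $\mathbb R^p$ they are proved only for convex solid cones. Also, the functions constructed in Theorem 4.6(c) are twice differentiable at $x_0$ but need not be of class $C^2$. Conditions (Q1) and (Q2) remain sufficient for $C^2$ programs, but we do not claim that they are the weakest conditions for that smaller class.
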